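# The Label Cost of Preserving the Data Distribution in Text-to-Data Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A text-conditional generator should reproduce the data distribution when its prompts follow the caption distribution. Text2Data is motivated by this requirement, but its generalization bound controls only the NULL-token branch of the network. We determine the cost of the requirement itself. Consider $M$ candidate models, $K\ge\log M$ possible outputs, and $N$ data points of which $n$ have captions. Suppose some candidate has exactly the right marginal and conditional Kullback–Leibler error at most $\eta$. When $\eta+(\log M)/n$ is below an absolute constant, the minimax squared total variation error of the generated marginal, among learners that keep a fixed level of textual control, has order

$$\frac{\log M}{n}+\min\left\{\eta,\ \frac{\sqrt{\eta K(1+K/N)\log M}}{n}\right\}.$$

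The lower bound allows arbitrary generators as outputs. Thus finetuning with no constraint and no unlabeled data is minimax optimal until $n$ reaches order $\sqrt{K(1+K/N)(\log M)/\eta}$. For two candidates and fixed $\eta$, unlabeled data lower this threshold from $K^{2/3}$ to $K^{1/2}$ and no further.

## 1 Introduction

Molecules, motions and time series are plentiful, while their descriptions are scarce. Text2Data (Wang et al. 2024) therefore learns the data distribution first and then finetunes on captioned examples under a constraint against forgetting. The constraint is meant to enforce their Eq. 2,

$$p_\theta(x)\approx \mathbb E_c\,[p_\theta(x\mid c)].$$

The implementation constrains the network's loss when it is given a NULL token. For a finite class of $M$ models and $n$ captions, the stated bound on the constraint violation has order $\sqrt{(\log M)/n}$.

A network can behave correctly on the NULL token while its prompted samples drift away from the data. The natural strengthening of the theorem would bound this drift. The obstacle is that the generated marginal depends on the caption distribution, which is seen only through the $n$ captions. We determine how far the strengthening can go when some candidate has exactly the right marginal. Our contributions are the following.

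- We prove a lower bound on drift for every learner that keeps textual control. The learner may leave the model class, recalibrate its outputs, or know the data distribution exactly.
- We give a matching algorithm on finite output spaces, which takes the misspecification bound $\eta$ as input. It improves on screening with optimal distribution testers by up to a factor $\sqrt\eta$ in squared drift.
- We exhibit two diffusion models in dimension $d$ that both satisfy the NULL-token constraint exactly, yet for which removing the drift while keeping control takes more than $2^{d/2}$ captions.

## 2 Related works

### 2.1 Conditional generation with unlabeled data

Su et al. (2026) analyze diffusion models trained with a trivial label on uncaptioned examples. Chong and Feng (2026) and Liu, Jiao and Huang (2026) use unlabeled data through latent or sufficient representations. These works exploit shared structure to estimate conditional distributions. We study the generated marginal, with a misspecified class and an arbitrary caption distribution.

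### 2.2 Distribution testing

The closest results concern testing from samples. Building on Bhattacharya and Valiant (2015), Diakonikolas et al. (2021) found the high-probability complexity of closeness testing with unequal sample sizes. Gerber and Polyanskiy (2024) and Gerber, Han and Polyanskiy (2023) characterized the problem of deciding which of two simulators produced the data. Kumar, Pote and Scarlett (2026) allow unequal simulation budgets.

Testing each candidate with an optimal closeness tester gives squared drift of order $(\log M+\sqrt{K(1+K/N)\log M})/n$. Our rate agrees with this for constant $\eta$ and can be polynomially smaller otherwise. Testing lower bounds also do not settle our question, because a learner can repair a generator without identifying a correct candidate.

Several of our tools are borrowed. Random sign perturbations come from Paninski (2008), masking by heavy symbols from Batu et al. (2000), and flattening and unnormalized Poisson constructions from Diakonikolas and Kane (2016). We learn a witness on one sample and evaluate it on another, as in Gerber, Han and Polyanskiy, using a betting test as in Shekhar and Ramdas (2024). The preliminary screen uses the statistic of Suresh (2021). The last step is the progressive mixture rule (Yang 2000; Catoni 2004). The new ingredients are the sharp dependence on $\eta$ and an argument that decodes the correct candidate from an arbitrary low-drift generator.

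## 3 Problem formulation

Data $x$ take $K\ge2$ values, and captions $c$ lie in a countable set. Their unknown joint law has data marginal $\mu$, caption marginal $\pi$, and conditional $p(x\mid c)$. The learner receives $N$ independent data points, of which $n$ have captions ($n$ is $N_p$ in Text2Data). We write $N=\infty$ when $\mu$ itself is given.

The learner knows a class of conditional models $\{q_\theta:\theta\in\Theta\}$ with $|\Theta|\le M$. It may randomize, and it may output any conditional distribution $\hat q$. Write $\pi q=\mathbb E_{c\sim\pi}\,q(\cdot\mid c)$, and define

$$\mathrm{Drift}(q)=\mathrm{TV}(\pi q,\mu),\qquad \mathrm{Err}(q)=\mathbb E_{c\sim\pi}\,\mathrm{TV}\big(q(\cdot\mid c),p(\cdot\mid c)\big).$$

Both are convex in $q$, and $\mathrm{Drift}\le\mathrm{Err}$. A generator that ignores the text and samples from $\mu$ has no drift, so we must also ask for small $\mathrm{Err}$.

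Let $\mathcal L_1(q)=\mathbb E[-\log \pi q(x)]$ and $\mathcal L_2(q)=\mathbb E[-\log q(x\mid c)]$. With the marginal read as in their Eq. 2, the population objective of Wang et al. is

$$\min_\theta\ \mathcal L_2(q_\theta)\quad\text{s.t.}\quad \mathcal L_1(q_\theta)\le\xi,\qquad \xi=\min_\theta\mathcal L_1(q_\theta).\tag{1}$$

**Definition 1.** An instance is *$\eta$-feasible* if some $\theta^*\in\Theta$ satisfies $\pi q_{\theta^*}=\mu$ and $\mathcal L_2(q_{\theta^*})\le\mathcal L_2(p)+\eta$.

On such an instance we may take $\theta^*$ to solve (1). Pinsker's inequality gives $\mathcal L_1(q)-\xi\ge2\,\mathrm{Drift}(q)^2$, so lower bounds on drift also apply to the constraint violation.

## 4 Methods

Throughout, $C$ denotes an absolute constant that may change between occurrences. Put

$$K_N=K\Big(1+\frac KN\Big),\qquad \psi(L)=\frac Ln+\min\Big\{\eta,\frac{\sqrt{\eta K_NL}}n\Big\}.$$

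### 4.1 Lower bound for arbitrary learners

**Theorem 1.** There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let $2\le M\le e^K$, $\log M\le n\le N\le\infty$ and $0\le\eta\le1$. For every learner there is an $\eta$-feasible instance on which, with probability greater than $\kappa_0$,

$$\mathrm{Err}(\hat q)>\kappa_0\qquad\text{or}\qquad \mathrm{Drift}(\hat q)^2>\kappa_1\psi(\log M).$$

The control requirement is a fixed constant. Accepting a slower rate for the conditional distribution therefore does not improve the order of the drift.

In the main construction, half of the captions carry a slightly biased instruction, and following it biases the output. The other half carry $M$ possible corrections, only one of which cancels the bias. We show that any generator that follows the instruction and has little drift reveals which correction is right, although the sample does not contain this information. The proof is in Appendix A.

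### 4.2 Enforcing the constraint on empirical samples

The algorithm evaluates two candidates on the same captions. If both are close to the true conditional, most of the sampling noise cancels in their difference. This difference serves as a witness against a candidate's marginal. Unlabeled data are used only to downweight frequent outputs.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Integrals over $x$ are sums, and $0/0=0$.

> **Algorithm 1: Marginal screening and aggregation**
>
> **Input:** the data, the class, $\eta$ and $\delta\in(0,1)$. Set $L=\log(8M/\delta)$, $m=\lfloor n/4\rfloor$, $\bar\eta=\eta+L/m$ and $\nu\equiv1/K$. For a small absolute constant $\kappa\le1/16$, set
> $$\lambda=\kappa\min\Big\{1,\ m/K,\ \sqrt{L/(\bar\eta K_N)}\Big\}.$$
>
> 1. Set aside three blocks of $m$ captioned points. Let $\hat\mu$ be the empirical law of the other $N_0=N-3m$ data points. If $N=\infty$, let $\hat\mu=\mu$.
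> 2. Discard $\theta$ if, for some $\theta'\in\Theta$, the block-1 average of $\frac{q_{\theta'}(x\mid c)-q_\theta(x\mid c)}{q_{\theta'}(x\mid c)+q_\theta(x\mid c)}$ exceeds $10\bar\eta$.
> 3. For each pair $(\theta,\theta')$, average $q_\theta(\cdot\mid c)-q_{\theta'}(\cdot\mid c)$ over the captions of block 1 to get $\hat\Delta$. Set $u=\mathrm{clip}\big(\lambda\hat\Delta/(\nu+\hat\mu)\big)$.
> 4. Discard $\theta$ if, for some $\theta'\in\Theta$,
> $$\prod_{(x,c)\in\text{block 2}}\Big(1+\tfrac1{16}\Big[\int u\,q_\theta(\cdot\mid c)-u(x)\Big]\Big)\ge e^L.$$
> 5. Put a uniform prior on the surviving set $\hat\Theta$, and let $w_i$ be the posterior after $i$ points of block 3. Output $\hat q=\frac1{m+1}\sum_{i=0}^m\sum_\theta w_i(\theta)q_\theta$. If a posterior is undefined, use the prior. If $\hat\Theta$ is empty, output any model.

### 4.3 Generalization bound

**Theorem 2.** Let $4\le n\le N\le\infty$. On every $\eta$-feasible instance, the following hold with probability at least $1-\delta$ over the data outside block 3.

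1. $\theta^*\in\hat\Theta$.
2. $\mathbb E\,\mathcal L_2(\hat q)\le\mathcal L_2(q_{\theta^*})+4(\log M)/n$, where the expectation is over block 3.
3. Every mixture $q$ of surviving models, including $\hat q$, satisfies $\mathrm{Drift}(q)^2\le C\psi(L)$ and $\mathrm{Err}(q)^2\le C(\eta+L/n)$.

For $N=\infty$, the same holds for densities on $\mathbb R^d$, provided the algorithm uses a known probability density $\nu$ with $q_\theta(\cdot\mid c)\le K\nu$ for all $\theta,c$.

The proof is in Appendix B. Define the *minimax drift* as the infimum of those $r$ for which some learner achieves $\mathrm{Err}\le\kappa_0$ and $\mathrm{Drift}\le r$, with probability at least $1-\kappa_0$, on every $\eta$-feasible instance. Taking $\delta=\kappa_0$ gives the following.

**Corollary 3.** Under the conditions of Theorem 1, if $\eta+(\log M)/n$ is below a suitable absolute constant, the squared minimax drift is of order $\psi(\log M)$.

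## 5 Comparisons

**Unconstrained finetuning.** Run Step 5 alone on the whole class and all $n$ pairs. The argument for item 2 and Pinsker's inequality give

$$\mathbb E\,\mathrm{Drift}^2\le\mathbb E\,\mathrm{Err}^2\le\tfrac12\big(\eta+(\log M)/n\big).$$

In the range of Corollary 3, this is optimal whenever $n\le\sqrt{K_N(\log M)/\eta}$. Below that threshold, neither a constraint nor unlabeled data improves the worst-case order of the drift.

**Screening by closeness tests.** Take $M=2$, $N=\infty$, $n=K$ and $\eta=K^{-1/2}$. Unconstrained finetuning and optimal closeness testing both guarantee squared drift $O(K^{-1/2})$. The minimax value is of order $K^{-3/4}$.

**Unlabeled data.** Fix $M=2$, a small $\eta>0$, and a positive target drift below $\sqrt{\kappa_1\eta}$. With $U=N-n$ uncaptioned points, the necessary and sufficient number of captions has order

$$\max\Big\{K^{1/2},\ \min\big\{K^{2/3},\,K/\sqrt U\big\}\Big\}.$$

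Unlabeled data start to help at $U\asymp K^{2/3}$ and stop helping at $U\asymp K$.

**The NULL-token constraint.** Let $K=2^d$, $M=2$, $N=\infty$ and $0<\eta\le1/2$. Identify the outputs of Appendix A.3 with $\{\pm1\}^d$, so that $\mu$ is uniform. Give each of two networks the exact denoiser of $q_\theta(\cdot\mid c)$ on text and the exact denoiser of $\mu$ on the NULL token. Both attain the least possible NULL-token loss.

Nevertheless, Appendix A.3 shows that for $n\le2^{d/2}$, no learner achieves $\mathrm{Err}\le\kappa_0$ and drift below a constant multiple of $\sqrt\eta$, with probability $1-\kappa_0$, on all these instances. Hence the Text2Data bound has no analogue of the form $\mathrm{poly}(d)\sqrt{(\log M)/n}$ for the generated marginal.

## 6 Conclusion

We determined the minimax drift of text-to-data finetuning for finite classes that contain an accurate model with the correct marginal. Unlabeled data reduce the label cost of improving on unconstrained finetuning, but a cost of order $\sqrt K$ remains. The results are worst-case, and the constants are not optimized. The upper bound is in total variation and uses a known $\eta$. We leave open the case in which no candidate has exactly the right marginal.

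## Appendix A. Proof of Theorem 1

Fix $\kappa_0=10^{-10}$. Call a learner *$\epsilon$-accurate* on an instance if, with probability at least $1-\kappa_0$, it has $\mathrm{Err}\le\kappa_0$ and $\mathrm{Drift}\le\kappa_0\epsilon$. For each term of $\psi$, we give a family of instances on which no learner is always $\epsilon$-accurate, with $\epsilon^2$ of the order of that term.

### A.1 A common building block

Outputs are $x=(i,y)$, with a *cell* $i\in[k]$ and a sign $y$, where $2k\le K$. For $|a|\le1/4$, define a law on two signs by

$$R_a(z,y)=\tfrac14\big(1+zy/2+az\big).$$

Under $R_a$, the sign $y$ is uniform, $\mathbb Ez=a$, and $\mathbb E[y\mid z]=z/(2+2az)$. Since $R_{-a}\ge1/16$, we have $\mathrm{KL}(R_a\|R_{-a})\le\chi^2(R_a\|R_{-a})\le16a^2$. A *pair of the first kind* in cell $i$ has caption $(i,z)$ and output $(i,y)$, with $(z,y)\sim R_a$.

For the learner's output $\hat q$, put

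$$f_i(c)=\hat q\big((i,+)\mid c\big)-\hat q\big((i,-)\mid c\big),\qquad V_i=\tfrac12\big(f_i(i,+)-f_i(i,-)\big).$$

Thus $V_i$ measures how strongly $\hat q$ follows the instruction $z$. In both constructions $y$ is uniform within each cell under $\mu$, so

$$\sum_i|\mathbb E_\pi f_i(c)|\le2\,\mathrm{Drift}(\hat q).\tag{2}$$

The true conditional has $V_i\ge1/2$. If $\hat q$ has $V_i<1/4$, its total variation errors at the captions $(i,+)$ and $(i,-)$ sum to more than $1/4$. Therefore, if every caption $(i,z)$ has probability at least $b/k$,

$$\tfrac1k\,\#\{i:V_i<1/4\}\le4\,\mathrm{Err}(\hat q)/b.\tag{3}$$

### A.2 The first term

Let $k=\min\{\lfloor K/2\rfloor,\lfloor\log_2M\rfloor\}$, so that $\frac13\log M\le k\le2n$. Let $\epsilon^2=k/(32n)$. For $\sigma\in\{\pm1\}^k$, draw a uniform cell $i$ and a pair of the first kind with $a=\epsilon\sigma_i$. The class consists of the $2^k$ resulting conditionals. Every instance is $0$-feasible, and $\mu$ does not depend on $\sigma$.

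Suppose a learner is $\epsilon$-accurate on all of them. Draw $\sigma$ and $i$ uniformly, and reveal all signs except $\sigma_i$. The quantity $B_i=k\,\mathbb E_\pi f_i(c)$ equals $\epsilon V_i\sigma_i$ plus a known term. Guess the value of $\sigma_i$ that minimizes $|B_i|$.

The guess is correct if $V_i\ge1/4$ and the true $|B_i|$ is less than $\epsilon/4$. By (2), and by (3) with $b=3/8$, it fails with probability at most $\kappa_0+8\kappa_0+11\kappa_0$. However, the two sample laws have divergence at most $16n\epsilon^2/k=1/2$. By Pinsker's inequality every guess fails with probability at least $1/4$, a contradiction.

### A.3 The second term

If $\eta=0$, or if $n>K$ and $\eta K<\log M$, then $\psi(\log M)\le3(\log M)/n$ and A.2 suffices. Assume therefore that $\eta>0$, and that $n\le K$ or $\eta K\ge\log M$. Set

$$k=\lfloor K/2\rfloor,\quad n'=10^5n,\quad N'=10^5N,\quad\alpha=n'/k,$$

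$$\gamma^2=\kappa_2\min\Big\{1,\frac1n\sqrt{\frac{K_N\log M}\eta}\Big\},\qquad\epsilon=\sqrt\eta\,\gamma.$$

In either case $n\gamma^2/k\le5\kappa_2$. For a small absolute $\kappa_2$, we thus have $\epsilon\le\gamma\le1/4$ and $\alpha\gamma^2\le10^{-3}$.

**Instances.** If $N'\le k/100$, make each cell *heavy* independently with probability $N'/k$. Otherwise no cell is heavy. The remaining cells are *light*. Heavy cells have weight $w_i=1/N'$, and light cells have weight $w_i=1/k$. The total weight $\Lambda$ satisfies $\Lambda\ge1$ and $\mathbb E\Lambda\le2$.

Each light cell receives independent uniform signs $\sigma_{1,i},\dots,\sigma_{M,i}$. In heavy cells these variables are zero. Given an index $j\in[M]$, draw cell $i$ with probability $w_i/\Lambda$, and then toss a fair coin.

- On heads, draw a pair of the first kind with $a=\epsilon\sigma_{j,i}$.
- On tails, draw a *pair of the second kind*. Its caption is $(i,\zeta)$, where $\zeta_1,\dots,\zeta_M$ are independent signs with means $\gamma\sigma_{l,i}$. Its output is $(i,y)$ with $y$ uniform and independent.

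Model $q_l$ copies the cell from the caption. It draws $y$ with mean $z/2$ on captions $(i,z)$, and with mean $-\sqrt\eta\,\zeta_l/2$ on captions $(i,\zeta)$.

Under $\pi q_j$, the mean of $y$ in cell $i$ is $(\epsilon-\sqrt\eta\gamma)\sigma_{j,i}/4=0$, so $\pi q_j=\mu$. Signs with means $a$ and $a'$ have divergence at most $(a-a')^2/(1-a'^2)$. The conditional KL error of $q_j$ is therefore at most $\epsilon^2$ on captions of the first kind and $\eta/3$ on those of the second. Every instance is $\eta$-feasible.

**Poisson sampling.** In cell $i$, let the numbers of first-kind pairs, second-kind pairs and unlabeled points be independent Poisson variables with means $n'w_i$, $n'w_i$ and $N'w_i$. If $N=\infty$, then $\mu$ is uniform and we omit unlabeled points.

Given the instance, the pairs and the unlabeled points, each in random order, are independent samples from the required laws. By Chebyshev's inequality, there are enough to run the learner except with probability $10^{-4}$. When there are not, take $\hat q=q_1$.

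Let $P_j$ be the law of these data, averaged over the weights and signs. Let $P_0$ be the same law, except that first-kind pairs in each light cell use a fresh uniform sign $\sigma_{0,i}$. Cells are independent under each of these laws.

**Step 1: the data say little about $j$.** Fix a cell with counts $(a,b,r)$. Treating the cell as light, let $\hat\sigma_0$ be the posterior mean of the sign behind its first-kind pairs, given those pairs. For $l\ge1$, let $\hat\sigma_l$ be the posterior mean of $\sigma_l$ given its second-kind captions.

For a uniform sign with observation laws $S_\pm$, the posterior mean has second moment

$$\frac12\sum\frac{(S_+-S_-)^2}{S_++S_-}\le\sum\big(\sqrt{S_+}-\sqrt{S_-}\big)^2\le\mathrm{KL}(S_+\|S_-).$$

Given the counts in a light cell, it follows that

$$\mathbb E\hat\sigma_0^2\le16a\epsilon^2,\qquad\mathbb E\hat\sigma_l^2\le16b\gamma^2.\tag{4}$$

Given lightness and the counts, the likelihood ratio of $P_j$ to $P_0$ is

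$$\tfrac12\big[(1+\hat\sigma_0)(1+\hat\sigma_j)+(1-\hat\sigma_0)(1-\hat\sigma_j)\big]=1+\hat\sigma_0\hat\sigma_j,$$

and the two posterior means are independent under $P_0$.

Let $\mathsf p(a,b,r)$ be the probability that the cell is light and has these counts, and define $\mathsf h(a,b,r)$ likewise for heavy. At counts $(1,1,0)$, the observations have the same $P_0$-law in light and heavy cells, because each hidden sign is used once and averages out. We keep the heavy contribution to the denominator of the $\chi^2$ divergence at these counts and drop it elsewhere. For one cell this gives

$$\chi^2\le256\,\epsilon^2\gamma^2\Big[\sum_{(a,b,r)\ne(1,1,0)}ab\,\mathsf p(a,b,r)+\frac{\mathsf p(1,1,0)^2}{\mathsf p(1,1,0)+\mathsf h(1,1,0)}\Big].$$

The bracket is always at most $\alpha^2$. If $N'\le k/100$, the sum is at most $\alpha^2(1-e^{-2\alpha-N'/k})\le3\alpha^2N'/k$. In that case we also have $\mathsf p(1,1,0)\le\alpha^2$ and $\mathsf h(1,1,0)\ge e^{-3}\alpha^2k/N'$. So in all cases the bracket is at most $100\,\alpha^2\min\{1,N'/k\}$. Summing over cells,

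$$\mathrm{KL}(P_j\|P_0)\le\frac{Cn^2\eta\gamma^4}{K_N}\le C\kappa_2^2\log M<\tfrac16\log M\tag{5}$$

when $\kappa_2$ is small enough.

**Step 2: a decoder.** Let $\rho_i$ be the product law on $\sigma\in\{\pm1\}^M$ with means $\hat\sigma_{1,i},\dots,\hat\sigma_{M,i}$. Let $U_i(\sigma)$ be the mean of $f_i(i,\zeta)$ when $\zeta$ has independent coordinates with means $\gamma\sigma_l$. Both can be computed from the data and $\hat q$. Say that cell $i$ *votes for* $l$ if $V_i\ge1/4$, $|\hat\sigma_{l,i}|\le1/2$, and for some real $t_l$,

$$\rho_i\big\{\sigma:\ |U_i(\sigma)+\epsilon V_i\sigma_l-t_l|\ge\epsilon/4\big\}<1/32.\tag{6}$$

A cell cannot vote for two indices $l\ne l'$. If it did, each of the patterns $(\sigma_l,\sigma_{l'})=(1,-1)$ and $(-1,1)$ would have $\rho_i$-probability at least $1/16$. Each would therefore occur outside both exceptional sets in (6). Subtracting gives $|\pm2\epsilon V_i-(t_l-t_{l'})|<\epsilon/2$ for both signs, which forces $V_i<1/4$.

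The decoder picks a uniform cell and returns its vote, or returns $1$ if there is none.

**Step 3: an accurate learner makes the decoder succeed.** Suppose the learner is $\epsilon$-accurate on every instance above. Work under $P_j$ with $i$ uniform, and put $B_i=2k\Lambda\,\mathbb E_\pi f_i(c)$.

Except with probability $3\cdot10^{-4}$, there are enough samples, $\Lambda\le2\cdot10^4$, and the learner meets both targets. On that event, (2) bounds the fraction of cells with $|B_i|\ge\epsilon/4$ by $16\Lambda\kappa_0$. Inequality (3), with $b=3/(16\Lambda)$, bounds the fraction with $V_i<1/4$ by $22\Lambda\kappa_0$. Hence

$$\Pr(V_i<1/4)\le4\cdot10^{-4},\qquad\Pr(|B_i|\ge\epsilon/4)\le4\cdot10^{-4}.\tag{7}$$

Now condition on $i$, the data, $\hat q$, the hidden variables of all other cells, and cell $i$ being light. Writing $\sigma$ for the signs of cell $i$, we have

$$B_i=U_i(\sigma)+\epsilon V_i\sigma_j-t,$$

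where $t$ is fixed by the conditioning. It accounts for any mass that $\hat q$ moves into cell $i$ from other cells' captions. The conditional law of $\sigma$ is

$$\rho_i(\sigma)\,\frac{1+\hat\sigma_{0,i}\sigma_j}{1+\hat\sigma_{0,i}\hat\sigma_{j,i}},$$

which is at least $\rho_i(\sigma)/3$ when $|\hat\sigma_{0,i}|\le1/2$. If, in addition, no $t_j$ satisfies (6), then $|B_i|\ge\epsilon/4$ with conditional probability at least $1/96$. By (7), this situation has probability at most $96\cdot4\cdot10^{-4}$.

The cell is heavy with probability at most $0.01$. By (4), it is light with $\max\{|\hat\sigma_{0,i}|,|\hat\sigma_{j,i}|\}>1/2$ with probability at most $128\alpha\gamma^2\le0.128$. Altogether, it fails to vote for $j$ with probability at most

$$0.01+0.128+97\cdot4\cdot10^{-4}<1/4.$$

For uniform $j$, the decoder thus returns $j$ with probability at least $3/4$ under $P_j$, and with probability $1/M$ under $P_0$. Data processing gives

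$$\frac1M\sum_j\mathrm{KL}(P_j\|P_0)\ge\mathrm{kl}(3/4,1/M)\ge\tfrac16\log M,$$

where $\mathrm{kl}$ is the binary divergence. The last inequality follows from $\mathrm{kl}(3/4,1/2)>0.13$ for $M=2$, and from $\mathrm{kl}(3/4,1/M)\ge\frac34\log M-0.57$ for $M\ge3$. This contradicts (5).

Since $\epsilon^2=\kappa_2\min\{\eta,\sqrt{\eta K_N\log M}/n\}$, choosing whichever of the two constructions has the larger $\epsilon$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use three standard facts. The first two concern averages of $m$ i.i.d. variables bounded in absolute value by $b$, with second moment at most $\sigma^2$ (Boucheron, Lugosi and Massart 2013, Chapters 2 and 12).

- **Bernstein's inequality.** Each one-sided deviation is at most $\sigma\sqrt{2L/m}+2bL/m$ with probability at least $1-e^{-L}$.
- **Talagrand's inequality.** For a separable family of such variables, closed under negation, the supremum $S$ of the deviations satisfies $S\le2\mathbb ES+C(\sigma\sqrt{L/m}+bL/m)$ with probability at least $1-e^{-L}$.
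- **Negative association** (Joag-Dev and Proschan 1983). For multinomial counts $N_x$ and nonnegative nonincreasing functions $F_x$, we have $\mathbb E\prod_xF_x(N_x)\le\prod_x\mathbb EF_x(N_x)$.

Fix $\theta$ and write $q_*=q_{\theta^*}$. Below, *with high probability* means outside an event of probability at most $e^{-L}$. We use at most eight such events per $\theta$, so their union has probability at most $\delta$.

Define $h_c=q_\theta(\cdot\mid c)-q_*(\cdot\mid c)$ and

$$g=\pi q_\theta,\quad\Delta=\mathbb Eh_c=g-\mu,\quad s=g+\mu,\quad v=\mathbb Eh_c^2,\quad D=\mathbb E\int\frac{h_c^2}{q_\theta+q_*}.$$

Points with $s=0$ play no role and are omitted. The bound $q_\theta,q_*\le K\nu$ and the Cauchy–Schwarz inequality give

$$\int|h_c|\le2,\quad\mathbb E|h_c|\le s,\quad v\le K\nu s,\quad\int\frac v\nu\le2KD,\quad\int\frac{\Delta^2}s\le D.\tag{8}$$

The first two inequalities imply that for every function $f$,

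$$\mathbb E\Big(\int fh_c\Big)^2\le2\int f^2s.\tag{9}$$

### B.1 The preliminary screen

Let $P$ be the true joint law, $Q$ the joint law of $\pi$ and $q_*$, and $W=(q_*-q_\theta)/(q_*+q_\theta)$. Then $\mathbb E_QW=D/2$, $\mathbb E_QW^2\le D$ and $\int(\sqrt P-\sqrt Q)^2\le\eta$. Expanding $P=(\sqrt Q+(\sqrt P-\sqrt Q))^2$ gives

$$\mathbb E_PW\ge D/2-\eta-2\sqrt{\eta D}\ge D/4-5\eta,\qquad\mathbb E_PW^2\le2D+2\eta.$$

By Bernstein's inequality, the block-1 average of $W$ is at least $D/8-10\bar\eta$ with high probability. On this event, $\theta$ does not eliminate $\theta^*$ in Step 2, and $\theta$ survives only if $D\le160\bar\eta$.

Since $\mathbb E_c\mathrm{TV}(q_\theta,q_*)\le\sqrt{D/2}$ and $\mathrm{Err}(q_*)\le\sqrt{\eta/2}$, every survivor satisfies

$$\mathrm{Drift}(q_\theta)^2\le\mathrm{Err}(q_\theta)^2\le C\bar\eta.\tag{10}$$

### B.2 Quality of the witness

Take $\theta'=\theta^*$ in Step 3. Put $Z=\hat\Delta-\Delta$ and $\phi(z)=\min\{z^2,|z|\}$.

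**Lemma 4.** Let $w\ge0$ and $a>0$ be functions of $x$, independent of block 1, with $wa\le A$ and $wa^2s\le A$. With high probability,

$$\int w\,\phi(aZ)\le\frac Cm\Big(\int wa^2v+AL\Big).$$

*Proof.* Put $V=m^{-1}\int wa^2v$. Let $\mathcal F$ consist of the functions $f$ that vanish where $w=0$ and satisfy $|f|\le A$ and $\int f^2/(wa^2)\le r$. Let $S=\sup_{f\in\mathcal F}\int fZ$. The family is separable because captions are countable.

Cauchy–Schwarz gives $\mathbb ES\le\sqrt{rV}$. The variables $\int fh_c$ are bounded by $2A$ and, by (9), have second moment at most $2Ar$. Talagrand's inequality shows that $S<r$ with high probability, for $r=C(V+AL/m)$ with $C$ large.

Let $H=\int w\phi(aZ)$ and $f=wa\,\mathrm{clip}(aZ)$. Then $\int fZ=H$ and $\int f^2/(wa^2)\le H$. If $H>r$, then $(r/H)f\in\mathcal F$, and so $S\ge r$. ∎

**Lemma 5.** Let $\Gamma=\int(u\Delta-u^2s/4)$. If $\kappa$ is small enough, then with probability at least $1-5e^{-L}$,

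$$\Gamma\ge\frac\lambda{32}\mathrm{Drift}(q_\theta)^2-\frac Cm\big(\lambda^2K_ND+L\big).$$

*Proof.* Put $t=\lambda/(\nu+\hat\mu)$, $\tau=\min\{t,1/(2s)\}$ and $G=\int\tau\Delta^2$. Since $\int1/\tau\le2/\lambda+4\le4/\lambda$, Cauchy–Schwarz gives

$$G\ge\lambda\,\mathrm{Drift}(q_\theta)^2.\tag{11}$$

We bound the integrand $I=u\Delta-u^2s/4$ on three regions.

*Region $\mathcal A=\{ts\le1/2\}$.* Here $\tau=t$ and $|t\Delta|\le1/2$. Hence $|u-t\hat\Delta|\le(|tZ|-1/2)_+\le\phi(tZ)$ and $u^2\le2t^2\Delta^2+2\phi(tZ)$. These give

$$I\ge\tfrac34\tau\Delta^2+\tau\Delta Z-\tfrac32s\,\phi(\tau Z).$$

*Region $\mathcal B=\{ts>1/2,\ g>3\mu\}$.* Here $\tau=1/(2s)$ and $s/2\le\Delta\le s$. If $|Z|\le s/4$, then $u\in[1/8,1]$, and so $I\ge us/4\ge s/32\ge\tau\Delta^2/16$. Otherwise $\phi(\tau Z)\ge1/64$, while $I\ge-5s/4$ always. In both cases,

$$I\ge\tau\Delta^2/16-82\,s\,\phi(\tau Z).$$

*Region $\mathcal E=\{ts>1/2,\ g\le3\mu\}$.* Here $s\le4\mu$, so $\hat\mu<8\lambda\mu\le\mu/2$. The region is therefore empty if $N=\infty$. Otherwise, put $\omega=\min\{1,t|\Delta|+t|Z|\}$. We have $|u|\le\omega$, $|\Delta|\le2s\omega$ and $t\le t_0:=\lambda K$. Thus

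$$I\ge\tau\Delta^2/16-10\mu\omega^2\ge\tau\Delta^2/16-20\ell,\qquad\ell:=\mu\min\{1,t_0^2(\Delta^2+Z^2)\}.$$

Adding the three regions gives

$$\Gamma\ge\frac G{16}+\int_{\mathcal A}\tau\Delta Z-82\int s\,\phi(\tau Z)-20\int_{\mathcal E}\ell.\tag{12}$$

**The linear term.** Condition on $\hat\mu$. The variable $\int_{\mathcal A}\tau\Delta h_c$ is bounded by $1$ and, by (9), has second moment at most $G$. With high probability, Bernstein's inequality gives

$$\int_{\mathcal A}\tau\Delta Z\ge-G/64-CL/m.$$

**The noise term.** Lemma 4, with $w=s$ and $a=\tau$, gives with high probability

$$\int s\,\phi(\tau Z)\le\frac Cm\Big(\int s\tau^2v+L\Big).$$

On $\{g>3\mu\}$, we have $s\tau^2v\le K\nu s^2\tau^2\le4\lambda K\tau\Delta^2$, so this part of the integral is at most $4\lambda KG$. Let $T$ be the part over $\{g\le3\mu\}$. If $N=\infty$, then $s\tau^2\le\lambda^2/\nu$ there, and $T\le2\lambda^2KD$ by (8).

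For finite $N$, the Chernoff bound $\Pr(\hat\mu(x)\le\mu(x)/2)\le e^{-N_0\mu(x)/8}$ gives

$$\mathbb E\frac\mu{(\nu+\hat\mu)^2}\le\frac\mu{(1/K+\mu/2)^2}+K^2\mu e^{-N_0\mu/8}\le\frac K2+\frac{3K^2}{N_0}.$$

Since $N_0\ge N/4$ and $\int v\le2D$, we get $\mathbb ET\le C\lambda^2K_ND$. Each summand of $T$ lies in $[0,1/4]$, because $v\le s$, and is nonincreasing in $\hat\mu(x)$. Negative association gives $\mathbb Ee^T\le e^{2\mathbb ET}$. With high probability, therefore, $T\le C\lambda^2K_ND+L$.

**The undersampled region.** Let $N$ be finite, and condition on block 1, which fixes $\ell$. Put

$$R=\sum_{x:\,g\le3\mu}\ell\,\mathbf 1\{\hat\mu\le\mu/2\},\qquad\beta=m/16.$$

Then $\int_{\mathcal E}\ell\le R$. Using $\ell\le\mu$, $m\le N_0$ and negative association,

$$\mathbb Ee^{\beta R}\le\prod_{g\le3\mu}\big(1+e^{-N_0\mu/8}\beta\ell e^{\beta\mu}\big)\le\exp\Big(\beta\sum_{g\le3\mu}\ell\,e^{-N_0\mu/16}\Big).$$

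Let $w=\mu e^{-N_0\mu/16}\mathbf 1\{g\le3\mu\}$. With high probability,

$$R\le\int wt_0^2\Delta^2+\int w\,\phi(t_0Z)+16L/m.$$

We have $w\le C/N_0$, $ws\le C/N_0^2$ and $t_0\le m\le N_0$. By (8), the first integral is at most $Ct_0^2D/N_0^2$. Lemma 4 applies to the second with an absolute constant $A$, and bounds it by $C(t_0^2D/N_0+L)/m$ with high probability. As $t_0^2/N_0\le4\lambda^2K_N$, we obtain $R\le C(\lambda^2K_ND+L)/m$.

Substituting these bounds into (12) yields

$$\Gamma\ge\Big(\frac3{64}-\frac{C\lambda K}m\Big)G-\frac Cm\big(\lambda^2K_ND+L\big),$$

where $C$ does not depend on $\kappa$. Since $\lambda K/m\le\kappa$, a small $\kappa$ makes the coefficient of $G$ at least $1/32$. Now apply (11). ∎

### B.3 Completing the proof

**Item 1.** Condition on block 1 and $\hat\mu$. When $\theta^*$ is tested in Step 4, the factors are independent, positive and have mean one, because $\pi q_*=\mu$. By Markov's inequality, each competitor eliminates $\theta^*$ with probability at most $e^{-L}$. Together with B.1, this proves item 1.

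**Item 3.** Consider $\theta$ with $D\le160\bar\eta$, so that $\lambda^2K_ND\le L$. If $\mathrm{Drift}(q_\theta)^2\ge CL/(\lambda m)$ with $C$ large, Lemma 5 gives $\Gamma\ge32L/m$.

For a fresh pair, put $Y=\int u\,q_\theta(\cdot\mid c)-u(x)$. Given $u$, we have $|Y|\le2$, $\mathbb EY=\int u\Delta$ and $\mathbb EY^2\le2\int u^2s$. The inequality $(1+z)^{-1}\le1-z+2z^2$, valid for $z\ge-1/2$, gives

$$\mathbb E(1+Y/16)^{-1}\le1-\Gamma/16.$$

The product in Step 4 is therefore below $e^L$ with probability at most $e^{L-m\Gamma/16}\le e^{-L}$. So $\theta$ is discarded with high probability. Combining this with (10) and the definition of $\lambda$, every survivor satisfies

$$\mathrm{Drift}(q_\theta)^2\le C\min\Big\{\bar\eta,\ \frac Lm+\frac{KL}{m^2}+\frac{\sqrt{\bar\eta K_NL}}m\Big\}.$$

The term $KL/m^2$ can be dropped, since $\min\{\bar\eta,KL/m^2\}\le\sqrt{\bar\eta KL}/m$. If $\eta\le L/m$, the bound is at most $CL/m$. Otherwise $\bar\eta\le2\eta$. In both cases it is at most $C\psi(L)$. Convexity extends this bound and (10) to mixtures.

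**Item 2.** This is the usual progressive mixture argument. Add an independent $(m+1)$st pair to block 3. The product of the $m+1$ successive posterior predictive probabilities equals the prior average of the likelihoods. It is therefore at least $M^{-1}\prod_iq_*(x_i\mid c_i)$. Taking logarithms and expectations, and using convexity of $-\log$, gives

$$\mathbb E\,\mathcal L_2(\hat q)-\mathcal L_2(q_*)\le\frac{\log M}{m+1}\le\frac{4\log M}n.$$

Finiteness of the output space was used only in the estimates for finite $N$. For $N=\infty$ the proof needs only (8) and $\int\nu=1$, which gives the statement for densities. ∎
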